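# Limit theorems for a linear functional of infinitely divisible moving average random fields with short or long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving average field $X(t)=\int f(t-s)\Lambda(ds)$ with known kernel $f$ is observed at $n$ lattice points. Roth proved asymptotic normality of a spectral estimator of linear functionals of the Lévy density of $\Lambda$, provided that $f$ has compact support and the characteristic function of $X(0)$ decays more slowly than $|t|^{-1/2}$. We remove both restrictions. The estimator remains asymptotically normal at rate $\sqrt n$ even under long memory, if the test function vanishes at the origin to an order determined by $f$. For nonnegative kernels our dependence condition is also necessary, and for power kernels beyond the threshold we find the rate and the limit law. For compactly supported kernels we prove a Berry–Esseen bound of the classical order, which settles a problem left open by Roth.

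## 1 Introduction

Let $\Lambda$ be a stationary, independently scattered, infinitely divisible random measure on $\mathbb R^d$ with no Gaussian part and with Lévy density $v_0$. A known kernel $f$ defines the field
$$X(t)=\int_{\mathbb R^d}f(t-s)\,\Lambda(ds),\qquad t\in\mathbb R^d. \tag{1.1}$$
For a fixed mesh $\Delta>0$ we observe $Y_j=X(j\Delta)$ on a set $W\subset\mathbb Z^d$ of cardinality $n$. The aim is to estimate
$$\mathcal Lv=\int_{\mathbb R}x\,v(x)\,v_0(x)\,dx$$
for a test function $v$.

For Lévy processes, low-frequency spectral estimators were studied by Neumann and Reiß [18] and by Comte and Genon-Catalot [8], and Nickl and Reiß [19] proved a Donsker theorem. For moving averages, Belomestny, Panov and Woerner [2] and Glück, Roth and Spodarev [10] obtained rates for estimating $v_0$. Kurisu [15] constructed confidence bands for compound Poisson driven Ornstein–Uhlenbeck processes.

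The closest work is that of Roth [20]. His Theorem 3.12 gives asymptotic normality at rate $\sqrt n$ for the estimator of $\mathcal Lv$ derived from [10]. It requires a compactly supported $f$, a moment of order $2+\tau$, and a characteristic function $\psi$ of $X(0)$ with $1/|\psi(t)|\lesssim(1+|t|)^{1/2-\varepsilon}$. A rate of convergence in that theorem is left open [20, Remark 3.13]. We know of no later extension.

We prove three results. Write $\rho(j)$ for a constant multiple of $\int|f(s)f(s+j\Delta)|\,ds$.

1. The central limit theorem holds if $\sum_j\rho(j)^r<\infty$ for some $r\in\mathbb N$, a side condition on the jumps is met, and the test function is sufficiently smooth and vanishes to order $r-1$ at zero (Theorem 3.5). The decay of $\psi$ is arbitrary, and for $r=1$ two moments suffice. With four moments, the theorem covers $|f(s)|\lesssim(1+|s|)^{-\alpha}$ for every $\alpha>d/2$, that is, throughout the square integrable range.
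2. For $f\ge0$ the condition $\sum_j\rho(j)^r<\infty$ is necessary. For power kernels beyond the threshold we obtain a non-central limit theorem (Theorem 3.6).
3. For compactly supported $f$ and $2+\tau$ moments, $\tau\le1$, the Kolmogorov distance to the normal law is $O(n^{-\tau/2})$ (Theorem 3.7).

The first result may be surprising, because under long memory the empirical characteristic function $\hat\psi$ converges more slowly than $n^{-1/2}$. We show that the slow part of $\log(\hat\psi/\psi)$ is a random polynomial of degree less than $r$, which the test function annihilates.

Limit theory for *partial sums* of functions of moving averages is well developed, and we borrow from it. The condition on $\rho$ is of the type introduced by Breuer and Major [4]. For $r=1$ it is used for the sample mean by Cohen and Lindner [7] and Berger [3]. Kong and Wang [13] prove a Breuer–Major theorem for Poisson noise, and [1] contains Berry–Esseen bounds for such sums. Our expansion of $\hat\psi$ is in the spirit of Ho and Hsing [11], and cancellation of leading long-memory terms occurs in other statistics [9, 14]. The additional difficulty here is that the estimator divides by $\hat\psi$ on an unbounded range of frequencies.

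Section 2 collects notation and facts on chaos expansions. Section 3 describes the estimator and states the results, which are proved in Sections 4–6. An external result and some short proofs are placed in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We put $\langle t\rangle=1+|t|$ and write $\|\cdot\|$ for the maximum norm on $\mathbb Z^d$. Constants implied by $\lesssim$ do not depend on $t$, $j$ or $W$. The standard normal distribution function is $\Phi$, and $H^s$ is the Sobolev space on $\mathbb R$. For $g\in L^2(\mathbb R)$ let $\check g(t)=\frac1{2\pi}\int e^{-itx}g(x)\,dx$. If $\check g\in L^1$, we use the continuous version $g(x)=\int e^{itx}\check g(t)\,dt$.

The cumulant polynomials are defined by the formal identity $\log(1+\sum_{q\ge1}y_qz^q/q!)=\sum_{l\ge1}\kappa_lz^l/l!$. Explicitly,
$$\kappa_l(y_1,\dots,y_l)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}y_{|A|}, \tag{2.1}$$
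where $\pi$ runs over the partitions of $\{1,\dots,l\}$.

### 2.2 Regularly growing sets

Let $\partial W$ consist of the lattice points at distance one from $W$. A sequence of finite sets $W$ is *regularly growing* if $n=|W|\to\infty$ and $|\partial W|/n\to0$. Unless stated otherwise, limits are taken along such a sequence. Following a fixed path of $\|k\|$ steps from $j$ to $j+k$ until it first leaves $W$ shows that
$$|\{j\in W:\ j+k\notin W\}|\le\|k\|\,|\partial W|. \tag{2.2}$$

### 2.3 Chaos expansions

Let $N$ be a Poisson random measure on $\mathbb X=\mathbb R^d\times\mathbb R$ with intensity $\mu(ds,dx)=ds\,v_0(x)dx$, and let $I_q$ denote its compensated multiple integrals. By [16, Chapter 18], every square integrable function $F$ of $N$ has an expansion
$$F=\mathbb EF+\sum_{q\ge1}\frac{I_q(F_q)}{q!},\qquad \operatorname{Cov}(F,G)=\sum_{q\ge1}\frac1{q!}\int F_q\overline{G_q}\,d\mu^q .$$
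The symmetric kernel $F_q$ is the expectation of the $q$-th iterated add-one difference of $F$. Conditioning on the restriction of $N$ to a set $A$ multiplies $F_q$ by $\mathbf 1_{A^q}$.

Let $T_j$ be the spatial shift by $j\Delta$, acting on kernels and on random variables. Put $C_k=k\Delta+[0,\Delta)^d$. For a kernel $h$ on $\mathbb X^q$ define
$$\|h\|_*^2=\sum_{j\in\mathbb Z^d}\int|h|\,|T_jh|\,d\mu^q=\int_{(C_0\times\mathbb R)\times\mathbb X^{q-1}}\Big(\sum_j|T_jh|\Big)^2d\mu^q. \tag{2.3}$$
The equality follows by splitting the first spatial variable into the cells $C_k$. For centered $F$ put $\|F\|_*^2=\sum_q\|F_q\|_*^2/q!$. By the second form in (2.3), these norms are monotone in the moduli of the kernels and obey Minkowski's integral inequality.

**Lemma 2.1.** *Let $F$ be centered with $\|F\|_*<\infty$, and put $S_W(F)=n^{-1/2}\sum_{j\in W}T_jF$.*

*(a) For every finite $W$ we have $\mathbb E|S_W(F)|^2\le\|F\|_*^2$.*

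*(b) If $F$ is real, then $S_W(F)\xrightarrow{d}\mathcal N(0,\sigma^2)$, where*
$$\sigma^2=\sum_j\mathbb E[F\,T_jF]\ \ge\int_{C_0\times\mathbb R}\Big(\sum_jT_jF_1\Big)^2d\mu ,$$
*and the series for $\sigma^2$ converges absolutely.*

The proof is the usual approximation by $m$-dependent fields, as in [3, 13]. It is given in the Appendix.

## 3 The linear functional under short and long memory

### 3.1 The setting

Throughout, $f\in L^2(\mathbb R^d)$ and $0<m_2:=\int x^2v_0(x)\,dx<\infty$. Put $\zeta(s,x)=xf(-s)$ and $\zeta_j=T_j\zeta$. By the Lévy–Itô decomposition we may take
$$Y_j=\mathbb EY_0+I_1(\zeta_j),\qquad j\in\mathbb Z^d .$$
If $f\notin L^1$, the measure $\Lambda$ in (1.1) is understood to be centered. With $\zeta^*=\min\{|\zeta|,\zeta^2\}$, define
$$\rho(j)=\int|\zeta\,\zeta_j|\,d\mu=m_2\int|f(s)f(s+j\Delta)|\,ds,\qquad\rho^*(j)=\int\zeta^*\,T_j\zeta^*\,d\mu .$$
Then $\rho^*(j)\le\rho(j)=\rho(-j)\le\rho(0)$.

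**Assumption 3.1.** For a given $r\in\mathbb N$:

1. $\sum_j\rho(j)^r<\infty$;
2. $\sum_j\rho^*(j)<\infty$;
3. if $r=1$, then $\zeta\in L^1(\mu)$ and the drift $\gamma=\mathbb EY_0-\int\zeta\,d\mu$ is zero.

For $r=1$, condition (2) follows from (1). The drift is assumed known in [20], and (3) says that it has been subtracted from the data.

### 3.2 The estimator

Let $\psi(t)=\mathbb Ee^{itY_0}$. This function has no zeros, and
$$\lambda(t):=-i\frac{\psi'(t)}{\psi(t)}=\mathbb EY_0+\int\zeta\,(e^{it\zeta}-1)\,d\mu. \tag{3.1}$$
Thus $|\lambda(t)|\lesssim\langle t\rangle$, and $\lambda$ is bounded if $\zeta\in L^1(\mu)$. The empirical versions are
$$\hat\psi(t)=\frac1n\sum_{j\in W}e^{itY_j},\qquad\hat\theta(t)=\frac1n\sum_{j\in W}Y_je^{itY_j},\qquad\hat\lambda(t)=\frac{\hat\theta(t)}{\hat\psi(t)}\mathbf 1_{A_t},$$
where $A_t=\{|\hat\psi(t)|>n^{-1/2}\}$. We use the weights
$$\omega_1(t)=1+\sum_j\min\{1,t^2\rho(j)\},\qquad\omega_r(t)=\langle t\rangle^{2r}\quad(r\ge2).$$

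**Definition 3.2.** A real function $g\in L^2(\mathbb R)$ is *$r$-regular* if
$$\int\frac{|\check g(t)|\,\omega_r(t)}{|\psi(t)|}\,dt<\infty .$$
If moreover $g^{(l)}(0)=0$ for $0\le l\le r-2$, then
$$v(x)=\mathcal G^*g(x):=\int f(s)\,g(xf(s))\,ds$$
is called *$r$-admissible*. No vanishing is required for $r=1$.

In the notation of [20], $g=\mathcal G^{-1*}v$. If several functions $g$ give the same $v$, we fix one. By (3.1) and Fubini's theorem,
$$\int\check g\lambda\,dt=g(0)\,\mathbb EY_0+\int\zeta\,(g(\zeta)-g(0))\,d\mu=\int\zeta g(\zeta)\,d\mu=\mathcal Lv. \tag{3.2}$$
The second equality uses $g(0)=0$ if $r\ge2$ and $\gamma=0$ if $r=1$. An unsubtracted drift would add the term $\gamma g(0)$.

Let $k_n$ be the Fourier transform of a real smoothing kernel with bandwidth $b_n$. As in [20], it is supported in $[-1/b_n,1/b_n]$ and satisfies $|1-k_n(t)|\lesssim\min\{1,b_n|t|\}$. We also allow $b_n=0$, meaning $k_n\equiv1$. Define
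$$\hat{\mathcal L}_Wv=\int\check g(t)\,k_n(t)\,\hat\lambda(t)\,dt,\qquad\operatorname{err}_W(v)=\sqrt n\,(\hat{\mathcal L}_Wv-\mathcal Lv). \tag{3.3}$$
This is the estimator of [20] without the spectral cut-off in $\mathcal G^{-1*}$. Remark 3.9 restores the cut-off. The effect of smoothing is measured by
$$B_n=\int|\check g(t)|\min\{1,b_n|t|\}\Big(\sqrt n\,|\lambda(t)|+\frac1{|\psi(t)|}\Big)dt .$$
For $r$-regular $g$, the condition $\sqrt n\,b_n\to0$ implies $B_n\to0$ if $r\ge2$ or $|\lambda(t)|\lesssim\langle t\rangle^{-1}$.

### 3.3 Discussion and examples

**Example 3.3 (short memory).** The weight $\omega_1$ is bounded if $f$ has compact support. It is $O(\log^d(2+|t|))$ if $f$ decays exponentially.

Take $v_0(x)=x^{-1}e^{-x}\mathbf 1_{x>0}$, and let $f$ be the indicator of a bounded set of volume $a$. Then $|\psi(t)|=(1+t^2)^{-a/2}$ and $v=ag$. The theorem of [20] needs $a<1/2$ and, among other conditions, $v\in H^s$ for some $s>a+1$. Here every $a>0$ and every $v\in H^s$ with $s>a+1/2$ are allowed.

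For the Ornstein–Uhlenbeck kernel $f(s)=e^{-s}\mathbf 1_{s>0}$ with $v_0(x)=ae^{-x}\mathbf 1_{x>0}$, the function $\psi$ is the same and $g=(xv)'$. It suffices that $g\in H^s$ with $s>a+1/2$.

**Example 3.4 (long memory).** Suppose that $\int x^4v_0(x)\,dx<\infty$ and $|f(s)|\lesssim(1+|s|)^{-\alpha}$ with $d/2<\alpha<d$. Put $D=2\alpha/d-1\in(0,1)$. Then $\rho(j)\lesssim(1+\|j\|)^{-dD}$, and $\rho^*(j)\lesssim\int f(s)^2f(s+j\Delta)^2ds$ is summable. Hence Assumption 3.1 holds whenever $rD>1$.

Regularity is a strong requirement here. If $f(s)\sim|s|^{-\alpha}$, then $\psi$ decays faster than exponentially, so regular functions are entire. Nevertheless, $g(x)=x^{r-1}h(x)$ with real $h$ and $\check h\in C_c^\infty$ gives an $r$-admissible $v$ in every model. These $h$ are dense in the real Schwartz space, so by (3.2) the corresponding functionals determine the Lévy measure of $X(0)$.

### 3.4 Limit theorems for $\hat{\mathcal L}_W$

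Define the real random variables
$$Z_j=\int\check g(t)\,\frac{(Y_j-\lambda(t))\,e^{itY_j}}{\psi(t)}\,dt,\qquad j\in\mathbb Z^d .$$
They equal $Z^{(1)}_{j,v}-Z^{(2)}_{j,v}$ in the notation of [20]. Our main result is the following.

**Theorem 3.5.** *Let Assumption 3.1 hold for some $r\in\mathbb N$, and let $v$ be $r$-admissible. Suppose that $\sqrt n\,b_n\to0$ and $B_n\to0$, which is the case if $b_n=0$. Then, along every regularly growing sequence,*
$$\operatorname{err}_W(v)=\frac1{\sqrt n}\sum_{j\in W}Z_j+o_{\mathbb P}(1)\ \xrightarrow{d}\ \mathcal N(0,\sigma_v^2),\qquad\sigma_v^2=\sum_{j\in\mathbb Z^d}\mathbb E[Z_0Z_j].$$
*The series converges absolutely, and*
$$\sigma_v^2\ \ge\ c_v:=\Delta^{-d}\int x^2v(x)^2v_0(x)\,dx .$$

Joint convergence for finitely many test functions follows by linearity and the Cramér–Wold device. The next result shows that the relation between memory and order of vanishing is exact.

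**Theorem 3.6.** *Let $r\in\mathbb N$ and $b_n=0$, and suppose that Assumption 3.1, (2) and (3), hold. Let $v=\mathcal G^*g$, where $g\in L^2$ is real, $\int|\check g(t)|\langle t\rangle^k|\psi(t)|^{-1}dt<\infty$ for all $k$, and*
$$g^{(l)}(0)=0\quad(0\le l\le r-2),\qquad g^{(r-1)}(0)\ne0 .$$

*(a) Let $f\ge0$. Then $\operatorname{err}_W(v)$ is tight along every regularly growing sequence if and only if $\sum_j\rho(j)^r<\infty$.*

*(b) In Example 3.4, suppose that $|s|^\alpha f(s)\to1$ as $|s|\to\infty$, that $r\ge2$, and that $rD<1$. Then, for $W=\{1,\dots,L\}^d$ and $L\to\infty$,*
$$n^{rD/2}(\hat{\mathcal L}_Wv-\mathcal Lv)\ \xrightarrow{d}\ \frac{m_2^{r/2}g^{(r-1)}(0)}{(r-1)!}\,\kappa_r(\mathcal H_1,\dots,\mathcal H_r).$$
*Here $\mathcal H_1,\dots,\mathcal H_r$ are the multiple Wiener–Itô integrals, with respect to one standard Gaussian white noise on $\mathbb R^d$, of the kernels*
$$h_q(s_1,\dots,s_q)=\int_{(0,1]^d}\prod_{a=1}^q|\Delta y-s_a|^{-\alpha}\,dy .$$
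*The limit is nondegenerate.*

We now turn to the rate of convergence. Put $\sigma_W^2=\mathbb ES_W(Z_0)^2$.

**Theorem 3.7.** *Let $f$ have compact support, and let Assumption 3.1 hold with $r=1$. Let $v$ be $1$-admissible with $c_v>0$. Suppose that, for some $\tau\in(0,1]$,*
$$\mathbb E|Y_0|^{2+\tau}<\infty\qquad\text{and}\qquad\int|\check g|\,|\psi|^{-1-\tau}dt<\infty .$$
*Then, for all sufficiently large members of a regularly growing sequence,*
$$\sup_x\big|\mathbb P(\operatorname{err}_W(v)\le x)-\Phi(x/\sigma_W)\big|\lesssim n^{-\tau/2}+B_n. \tag{3.4}$$
*Replacing $\sigma_W$ by $\sigma_v$ adds the term $|\partial W|/n$.*

**Corollary 3.8.** *Let $f$ have compact support, and let Assumption 3.1 hold with $r=1$. Suppose that $|\lambda(t)|\lesssim\langle t\rangle^{-1}$ and $\langle t\rangle^{-1+\varepsilon}/\psi(t)\in L^2$ for some $\varepsilon\in(0,1/2)$.*

*(a) Theorem 3.5 applies to every real $g\in H^{1-\varepsilon}$ and every $b_n=o(n^{-1/2})$.*

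*(b) If $g\in H^{3/2-\varepsilon}$, $c_v>0$, $b_n=O(1/n)$ and $\mathbb E|Y_0|^{2+\tau}<\infty$ for some $\tau>0$, then the left side of (3.4) is $O(n^{-\min\{\tau,1\}/2})$.*

The proof is in the Appendix. After the drift is subtracted, the hypotheses of [20, Theorem 3.12] imply all those of the corollary except the nondegeneracy condition $c_v>0$.

**Remark 3.9.** In [20], $b_n>0$ and the function $g$ in (3.3) is replaced by a deterministic cut-off version $g_n\in L^2$. Put $\eta_n=nb_n^{-1/2}\|g_n-g\|_{L^2}$ and $\bar Y=n^{-1}\sum_{j\in W}|Y_j|$. Since $|\hat\lambda|\le\sqrt n\,\bar Y$, the Cauchy–Schwarz inequality shows that the replacement changes $\operatorname{err}_W(v)$ by at most $C\eta_n\bar Y$.

Thus Theorem 3.5 persists if $\eta_n\to0$. The cut-off of [20] has this property (see the proof of Lemma 4.3 there), so Roth's theorem is a special case. In Theorem 3.7, Chebyshev's inequality gives $\mathbb P(\bar Y>\mathbb E|Y_0|+1)\lesssim1/n$, so (3.4) persists with the additional term $\eta_n$.

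## 4 Proof of Theorem 3.5

Put $\mathcal E(t)=e^{itY_0}/\psi(t)$ and $\phi_t=e^{it\zeta}-1$. Adding a point $z$ to $N$ multiplies $\mathcal E(t)$ by $1+\phi_t(z)$. Hence $\mathcal E(t)$ has mean one and kernels $\phi_t^{\otimes q}$. The derivative $\mathcal E'(t)=i(Y_0-\lambda(t))\mathcal E(t)$ exists in $L^2$ and has kernels $\partial_t\phi_t^{\otimes q}$.

We separate the slowly converging part by setting
$$U(t)=\mathcal E(t)-1-\sum_{q=1}^{r-1}\frac{(it)^q}{q!}I_q(\zeta^{\otimes q}),\qquad H_q=\frac1n\sum_{j\in W}I_q(\zeta_j^{\otimes q}).$$
Then
$$Q:=\frac{\hat\psi}{\psi}=P+V,\qquad P(t)=1+\sum_{q=1}^{r-1}\frac{(it)^q}{q!}H_q,\qquad V(t)=\frac1n\sum_{j\in W}T_jU(t). \tag{4.1}$$

### 4.1 Main stochastic term

**Lemma 4.1.** *If $\sum_j\rho^*(j)<\infty$, then for each fixed $q\ge1$,*
$$\|\phi_t^{\otimes q}-(it\zeta)^{\otimes q}\|_*+\big\|\partial_t\big(\phi_t^{\otimes q}-(it\zeta)^{\otimes q}\big)\big\|_*\lesssim\langle t\rangle^{q+1}.$$

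*Proof.* The function $\chi_t=\phi_t-it\zeta$ satisfies $|\chi_t|\le2\langle t\rangle^2\zeta^*$ and $|\partial_t\chi_t|\le2\langle t\rangle\zeta^*$. Also $|\phi_t|\le|t\zeta|$ and $|\partial_t\phi_t|=|\zeta|$. Write
$$\phi_t^{\otimes q}-(it\zeta)^{\otimes q}=\sum_{a=1}^q\phi_t^{\otimes(a-1)}\otimes\chi_t\otimes(it\zeta)^{\otimes(q-a)}.$$
The $a$-th summand and its derivative are bounded by a constant times $\langle t\rangle^{q+1}$ times the kernel $|\zeta|^{\otimes(a-1)}\otimes\zeta^*\otimes|\zeta|^{\otimes(q-a)}$. The squared norm of this kernel is $\sum_j\rho(j)^{q-1}\rho^*(j)<\infty$. ∎

**Lemma 4.2.** *Under Assumption 3.1,*
$$\|U(t)\|_*^2+\|U'(t)\|_*^2\lesssim\frac{\omega_r(t)}{|\psi(t)|^2}.$$

*Proof.* By Lemma 4.1, the orders $1\le q<r$, which occur only if $r\ge2$, contribute $O(\langle t\rangle^{2r})$. For the orders $q\ge r$ put
$$R_j=\int|\phi_t|\,|T_j\phi_t|\,d\mu,\qquad\tilde R_j=\int|\zeta|\,|T_j\phi_t|\,d\mu,\qquad x_j=\min\{1,t^2\rho(j)\}.$$
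We have $R_j\le t^2\rho(j)$ and $\tilde R_j\le|t|\rho(j)$. By the Cauchy–Schwarz inequality,
$$R_j\le\int|\phi_t|^2d\mu=2\int(1-\cos t\zeta)\,d\mu=-2\log|\psi(t)|.$$
Consequently, for every $k\ge0$,
$$\sum_{q\ge k}\frac{R_j^q}{q!}\le e^{R_j}\min\{1,R_j\}^k\le\frac{x_j^k}{|\psi(t)|^2}.$$

The $j$-th term of $\|\phi_t^{\otimes q}\|_*^2$ is $R_j^q$. By the product rule, the $j$-th term of $\|\partial_t\phi_t^{\otimes q}\|_*^2$ is at most
$$q\rho(j)R_j^{q-1}+q(q-1)\tilde R_j\tilde R_{-j}R_j^{q-2}.$$
The orders $q\ge r$ therefore contribute at most
$$|\psi(t)|^{-2}\sum_j\Big(x_j^r+\rho(j)x_j^{r-1}+\tilde R_j\tilde R_{-j}\,x_j^{\max\{r-2,0\}}\Big).$$
If $r\ge2$, each summand is $O(\langle t\rangle^{2r}\rho(j)^r)$. If $r=1$, then $\tilde R_j\tilde R_{-j}$ is bounded both by $4\|\zeta\|_{L^1(\mu)}^2$ and by $t^2\rho(0)\rho(j)$. It is thus $O(x_j)$, and the sum is $O(\omega_1(t))$. ∎

Put $\xi(t)=\sqrt n\,|\psi(t)|\,(|V(t)|+|V'(t)|)$. Lemmas 2.1(a) and 4.2, together with the bounds on $\lambda$, give
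$$\mathbb E\xi(t)^2+1+|\lambda(t)|^2\lesssim\omega_r(t). \tag{4.2}$$

### 4.2 The polynomial term

Let $\delta=\max_{1\le q<r}|H_q|^{1/q}$, with $\delta=0$ if $r=1$. The isometry for multiple integrals yields
$$\mathbb EH_q^2\le q!\,n^{-2}\sum_{j,k\in W}\rho(j-k)^q. \tag{4.3}$$
For $q<r$ and $M\in\mathbb N$, apply Hölder's inequality to the terms with $\|j-k\|>M$. This gives
$$n^{q/r}\,\mathbb EH_q^2\le q!\Big[(2M+1)^d\rho(0)^qn^{q/r-1}+\Big(\sum_{\|k\|>M}\rho(k)^r\Big)^{q/r}\Big].$$
Letting $n\to\infty$ and then $M\to\infty$, we obtain
$$\sqrt n\,\delta^r\xrightarrow{\mathbb P}0. \tag{4.4}$$

Define the polynomials
$$p(t)=\sum_{l=1}^{r-1}\kappa_l(H_1,\dots,H_l)\frac{(it)^{l-1}}{(l-1)!},\qquad\Pi=-iP'-pP .$$
Both vanish if $r=1$. For $r\ge2$, $p$ is the Taylor polynomial of degree $r-2$ of $-iP'/P$ at zero, so $\Pi$ contains only powers $t^k$ with $k\ge r-1$. By (2.1), the coefficient of $t^k$ in either polynomial is $O(\delta^{k+1})$. Since $e^{1/3}-1<1/2$, it follows that
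$$|P(t)|\ge\tfrac12,\qquad|p(t)|\lesssim\delta,\qquad|\Pi(t)|\lesssim\delta^r|t|^{r-1}\qquad\text{if }\delta|t|\le\tfrac13. \tag{4.5}$$

### 4.3 Remainder term

Put $\Gamma=\sqrt n\,(\hat\lambda-\lambda-p)$. On $A_t$ we have $\hat\lambda-\lambda=-iQ'/Q$. Hence, by (4.1),
$$\Gamma(t)=\sqrt n\,\frac{-iV'+\Pi-pV}{Q}(t)\,\mathbf 1_{A_t}-\sqrt n\,(\lambda+p)(t)\,\mathbf 1_{A_t^c}. \tag{4.6}$$

**Lemma 4.3.** *If Assumption 3.1 holds and $g$ is $r$-regular, then $\int|\check g|\,|\Gamma+i\sqrt n\,V'|\,dt\to0$ in probability.*

*Proof.* Let $\Omega_W=\{\sqrt n\,\delta^r\le1\}$. By (4.4), $\mathbb P(\Omega_W)\to1$. We first show that
$$\mathbb E\big[|\Gamma(t)|\mathbf 1_{\Omega_W}\big]\lesssim\frac{\omega_r(t)}{|\psi(t)|}\qquad\text{for all }t\in\mathbb R. \tag{4.7}$$
We work on $\Omega_W$, where $\delta\le1$, and distinguish two cases.

Suppose that $\delta|t|\le1/3$. Then (4.5) gives $1\le2|Q|+2|V|$. On $A_t$ we have $1/|Q|\le\sqrt n\,|\psi|$, and therefore
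$$\frac1{|Q|}\le2+\frac{2|V|}{|Q|}\le2+2\xi .$$
On $A_t^c$ we have $\sqrt n\,|\psi||Q|\le1$, and therefore $\sqrt n\,|\psi|\le2+2\xi$. Inserting these bounds and (4.5) into (4.6) yields
$$|\psi(t)|\,|\Gamma(t)|\lesssim(1+\xi(t))\big(\xi(t)+\langle t\rangle^{r-1}+|\lambda(t)|\big).$$
By (4.2), the right side has expectation $O(\omega_r(t))$.

Suppose that $\delta|t|>1/3$. Then $r\ge2$ and $\sqrt n\le\delta^{-r}\le(3|t|)^r$. From $|\hat\lambda|\le\sqrt n\,\bar Y$, $|\lambda|\lesssim\langle t\rangle$ and $|p|\lesssim\langle t\rangle^{r-2}$ we get $|\Gamma(t)|\lesssim\langle t\rangle^{2r}(1+\bar Y)$. This proves (4.7).

By (4.2), $\mathbb E\sqrt n\,|V'(t)|$ obeys the same bound. Since $g$ is $r$-regular,
$$\lim_{T\to\infty}\sup_W\mathbb E\Big[\mathbf 1_{\Omega_W}\int_{|t|>T}|\check g|\,|\Gamma+i\sqrt n\,V'|\,dt\Big]=0 .$$

Now fix $T$. Since $V(0)=0$, (4.2) gives
$$\sup_{|t|\le T}|V(t)|\le\int_{-T}^T|V'|\,dt=O_{\mathbb P}(n^{-1/2}).$$
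Together with (4.4) and (4.5), this shows that $Q-1$ and $\sqrt n\,(\Pi-pV)$ tend to zero in probability, uniformly on $[-T,T]$. As $|\psi|$ is bounded below there, all the events $A_t$, $|t|\le T$, hold simultaneously with probability tending to one. By (4.6),
$$|\Gamma+i\sqrt n\,V'|\le o_{\mathbb P}(1)\,(1+\sqrt n\,|V'|)\qquad\text{uniformly on }[-T,T].$$
Since $\int|\check g|(1+\sqrt n\,|V'|)\,dt=O_{\mathbb P}(1)$, the lemma follows. ∎

**Remark 4.4.** For $r=1$, where $V=\hat\psi/\psi-1$, this proof uses only (4.2). It therefore applies to any sample whose members have the law of $Y_0$, with $\omega_1$ replaced by any locally bounded weight for which (4.2) holds.

### 4.4 Conclusion

**Proposition 4.5.** *Let Assumption 3.1 hold, let $g$ be $r$-regular, and suppose that $\sqrt n\,b_n\to0$ and $B_n\to0$. Then $\tilde Z=-i\int\check gU'\,dt$ satisfies $\|\tilde Z\|_*<\infty$, and*
$$\int\check g\,(k_n\hat\lambda-\lambda)\,dt=\sum_{l=1}^{r-1}\frac{g^{(l-1)}(0)}{(l-1)!}\kappa_l(H_1,\dots,H_l)+\frac{S_W(\tilde Z)}{\sqrt n}+o_{\mathbb P}(n^{-1/2}). \tag{4.8}$$

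*Proof.* The norm is finite by Lemma 4.2 and Minkowski's inequality. The sum in (4.8) equals $\int\check gp\,dt$, and $S_W(\tilde Z)=-i\sqrt n\int\check gV'dt$. So $\sqrt n$ times the remainder in (4.8) equals
$$\int\check g\,k_n\,(\Gamma+i\sqrt n\,V')\,dt+\sqrt n\int\check g\,(k_n-1)\,(\lambda+p-iV')\,dt .$$
The first integral tends to zero by Lemma 4.3. In the second, the contribution of $\lambda$ is $O(B_n)$. On $\Omega_W$, that of $p$ is $O(\sqrt n\,b_n\int|\check g|\langle t\rangle^{r-1}dt)$. That of $V'$ tends to zero in mean, by (4.2) and dominated convergence. ∎

*Proof of Theorem 3.5.* If $v$ is $r$-admissible, then $\check g$ annihilates the polynomials of degree at most $r-2$. The sum in (4.8) therefore vanishes, and $\tilde Z=-i\int\check g\,\mathcal E'dt=Z_0$. Now (3.2) and Lemma 2.1(b) give the convergence.

The first kernel of $Z_0$ is $-i\int\check g\,\partial_t\phi_t\,dt=\zeta g(\zeta)$. For each $x$ we have $\int_{C_0}\sum_j\zeta_jg(\zeta_j)\,ds=xv(x)$. Lemma 2.1(b) and the Cauchy–Schwarz inequality on $C_0$ thus give
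$$\sigma_v^2\ge\int_{C_0\times\mathbb R}\Big(\sum_j\zeta_jg(\zeta_j)\Big)^2d\mu\ge c_v. \tag{4.9}$$
This completes the proof. ∎

## 5 Proof of Theorem 3.6

### 5.1 Necessity of the dependence condition

Sufficiency in (a) is Theorem 3.5. Suppose that $\sum_j\rho(j)^r=\infty$. By Lemma 4.1, the $r$-th kernel of $Z_0$ is
$$-i\int\check g(t)\,\partial_t\phi_t^{\otimes r}dt=r\,g^{(r-1)}(0)\,\zeta^{\otimes r}+h,\qquad\|h\|_*<\infty .$$
Let $J$ be a lattice cube whose side tends to infinity. Since $f\ge0$,
$$\frac1{|J|}\Big\|\sum_{j\in J}\zeta_j^{\otimes r}\Big\|_{L^2(\mu^r)}^2=\frac1{|J|}\sum_{j,k\in J}\rho(j-k)^r\to\infty .$$
The same expression for $h$ is at most $\|h\|_*^2$. By orthogonality of the chaoses, $\sigma_J^2=\mathbb ES_J(Z_0)^2\to\infty$.

Fix $J$, and compute the estimator from $M$ independent copies of $(Y_j)_{j\in J}$, so that $n=M|J|$. With $V=\hat\psi/\psi-1$ we have
$$n|\psi|^2\,\mathbb E(|V|^2+|V'|^2)\le|J|\,(1+\mathbb E|Y_0-\lambda(t)|^2)\lesssim|J|\langle t\rangle^2 .$$
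By Remark 4.4, (3.2) and the classical central limit theorem, the normalized error tends in law to $\mathcal N(0,\sigma_J^2)$ as $M\to\infty$. Given $k\in\mathbb N$, we can thus choose $J$ of side greater than $k$, and then $M$, such that this error lies in $[-k,k]$ with probability less than $1/k$.

Now let $W$ be a union of $M$ translates of $J$ whose mutual distances tend to infinity. Then $(Y_j)_{j\in W}$ converges in law to the $M$ independent copies. Indeed, truncating $f$ to a large cube changes each $Y_j$ arbitrarily little in $L^2$ and makes distant blocks independent.

For fixed $n\ge2$ the estimator is a continuous function of the data. This follows from dominated convergence, because $|\hat\psi|^2$ is real analytic and equals one at zero, so that $\{t:|\hat\psi(t)|^2=1/n\}$ is a null set. By the portmanteau theorem, some disjoint union $W_k$ of $M$ translates of $J$ satisfies
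$$\mathbb P(|\operatorname{err}_{W_k}(v)|\le k)<1/k .$$
Since $|\partial W_k|/|W_k|\le|\partial J|/|J|\to0$, the sequence $(W_k)$ is regularly growing, and tightness fails along it. ∎

### 5.2 The non-central limit

We first prove that
$$(n^{qD/2}H_q)_{q\le r}\xrightarrow{d}(m_2^{q/2}\mathcal H_q)_{q\le r}, \tag{5.1}$$
by the rescaling argument of Surgailis [21]. For $h\in L^2(\mathbb R^{qd})$, let $I_{q,L}(h)$ be the integral $I_q$ of the kernel
$$L^{-qd/2}x_1\cdots x_q\,h(s_1/L,\dots,s_q/L).$$
Then $\mathbb EI_{q,L}(h)^2\le q!\,m_2^q\|h\|_{L^2}^2$, uniformly in $L$.

If $h$ is the indicator of a product of disjoint bounded sets, then $I_{q,L}(h)$ is a product of normalized first-order integrals. These are jointly asymptotically Gaussian by the classical central limit theorem. Such indicators span a dense subspace of $L^2$. Hence any finite family of the $I_{q,L}(h)$ converges jointly to the corresponding Wiener–Itô integrals multiplied by $m_2^{q/2}$.

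We have $n^{qD/2}H_q=I_{q,L}(h_{q,L})$, where
$$h_{q,L}(s)=\int_{(0,1]^d}\prod_{a=1}^qL^\alpha f(\Delta\lceil Ly\rceil-Ls_a)\,dy .$$
Each factor converges almost everywhere to $|\Delta y-s_a|^{-\alpha}$ and is bounded in modulus by a constant times this limit. Moreover, $\|h_q\|_{L^2}^2$ is a constant times the integral of $|y-y'|^{-qdD}$ over $(0,1]^{2d}$, which is finite because $qD<1$. By dominated convergence, $h_{q,L}\to h_q$ in $L^2$. This proves (5.1).

Apply Proposition 4.5 with $r'=\lfloor1/D\rfloor+1>r$ in place of $r$. The terms with $l<r$ in (4.8) vanish. For $q<r'$ we have $qD\le1$, so (4.3) gives $\mathbb EH_q^2\lesssim n^{-qD}\log n$. By (2.1), the term with index $l>r$ is $O_{\mathbb P}(n^{-lD/2}\log^ln)$. These terms, and those of order $n^{-1/2}$, are $o_{\mathbb P}(n^{-rD/2})$. The asserted convergence now follows from (5.1) and (2.1).

It remains to prove nondegeneracy. By the product formula for Wiener–Itô integrals, the projection of $\kappa_r(\mathcal H_1,\dots,\mathcal H_r)$ on the $r$-th chaos has the symmetric kernel
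$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}h_{|A|}\big((s_a)_{a\in A}\big),$$
which is continuous off the diagonals. Take $s_a=s_0+\epsilon w_a$, with distinct $w_a$ and $s_0\in(0,\Delta)^d$. As $\epsilon\downarrow0$, $h_1$ stays bounded, whereas $h_q\asymp\epsilon^{d-q\alpha}$ for $q\ge2$. The partition with a single block is therefore of strictly larger order than every other one. Hence the kernel is nonzero. ∎

## 6 Proof of Theorem 3.7

Write $S=S_W(Z_0)$ and $d_n=n^{-\tau/2}+B_n$. Let $N_k$ be the restriction of $N$ to $C_k\times\mathbb R$. Choose $m\in\mathbb N$ such that $\zeta_j$ vanishes on $C_k\times\mathbb R$ whenever $\|j-k\|>m$. Then $(Y_j)$ is $2m$-dependent.

Since $\lambda$ is bounded, $|Z_j|\lesssim1+|Y_j|$. By (A.1) and (2.2), $|\sigma_W^2-\sigma_v^2|\lesssim|\partial W|/n$. As $\sigma_v^2\ge c_v>0$, this gives the last assertion of the theorem once (3.4) is proved. Theorem A.1 yields
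$$\sup_x|\mathbb P(S\le x)-\Phi(x/\sigma_W)|\lesssim n^{-\tau/2}.$$
It thus suffices to prove
$$\sup_x\mathbb P\big(|S-x|\le|\operatorname{err}_W(v)-S|\big)\lesssim d_n. \tag{6.1}$$
This reduction to a concentration inequality follows Chen and Shao [6]. Conditioning on part of the noise, as we do below, is also used by Jirak [12].

### 6.1 A majorant for the remainder

For $J\subset W$ put
$$M_J(t)=1+\Big|\frac1{\sqrt n}\sum_{j\in J}(Y_j-\lambda(t))e^{itY_j}\Big|+\Big|\frac1{\sqrt n}\sum_{j\in J}(e^{itY_j}-\psi(t))\Big| .$$
The summands are centered. Splitting them into $(2m+1)^d$ families of independent variables and applying Rosenthal's inequality gives
$$\sup_{t,J}\mathbb EM_J(t)^{2+\tau}\lesssim1. \tag{6.2}$$

We now use a pathwise version of Neumann's threshold argument [17]. Fix $t$ and abbreviate
$$M=M_W(t),\quad y=\sqrt n\,|\psi|,\quad z=\sqrt n\,|\hat\psi|,\quad a=\sqrt n\,(\hat\theta-\lambda\hat\psi),\quad R=\sqrt n\,(\hat\lambda-\lambda)-\frac a\psi .$$
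Then $|a|\le M$ and $|y-z|\le\sqrt n\,|\hat\psi-\psi|\le M-1$.

On $A_t$ we have $z>1$ and hence $y\le zM$. Thus $1/z\le\min\{1,M/y\}\le(M/y)^\tau$, and
$$|\psi R|=|a|\,\frac{|\hat\psi-\psi|}{|\hat\psi|}\le\frac{M^2}z\le M^{2+\tau}y^{-\tau}.$$
On $A_t^c$ we have $y\le M$, so $|\psi R|\le y|\lambda|+M\lesssim M^{1+\tau}y^{-\tau}$. In both cases,
$$|R(t)|\lesssim n^{-\tau/2}|\psi(t)|^{-1-\tau}M_W(t)^{2+\tau}.$$

Since $S=\int\check g\,a/\psi\,dt$, we have
$$\operatorname{err}_W(v)-S=\int\check g\,k_nR\,dt+\int\check g\,(k_n-1)\Big(\sqrt n\,\lambda+\frac a\psi\Big)dt .$$
Hence $|\operatorname{err}_W(v)-S|\le\int M_W^{2+\tau}d\nu_n$ for a deterministic measure $\nu_n$ of total mass $O(d_n)$.

For any partition $W=W_1\cup W_2$ we have $M_W\le2\max\{M_{W_1},M_{W_2}\}$. It follows that
$$|\operatorname{err}_W(v)-S|\le\max\{\Xi_1,\Xi_2\},\qquad\Xi_l=2^{3+\tau}\int M_{W_l}^{2+\tau}d\nu_n. \tag{6.3}$$
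By (6.2), $\mathbb E\Xi_l\lesssim d_n$. Moreover, $\Xi_l$ depends only on the observations in $W_l$.

### 6.2 Conditional concentration

Let $J_k=\{j:\|j-k\|\le m\}$. By (2.2), $J_k\subset W$ for all but $o(n)$ points $k\in W$. Among these points choose a set $K$ with $|K|\gtrsim n$ that lies in a single residue class modulo $4m+1$. Split it into $K_1$ and $K_2$ with $|K_1|,|K_2|\gtrsim n$. Put
$$W_2=\bigcup_{k\in K_1}J_k,\qquad W_1=W\setminus W_2 .$$
For $l=1,2$, the set $W_l$ is then disjoint from every $J_k$ with $k\in K_l$.

Fix $l$. Let $\mathcal A=\sigma(N_k:k\notin K_l)$, and put $G_k=\sum_{j\in J_k}Z_j$ for $k\in K_l$. Both $\Xi_l$ and $S-n^{-1/2}\sum_{k\in K_l}G_k$ are $\mathcal A$-measurable.

The variable $G_k$ depends only on the $N_i$ with $\|i-k\|\le2m$, and these index sets are disjoint for different $k$. Hence the $G_k$ are conditionally independent given $\mathcal A$, and their conditional variances $s_k^2$ are independent and identically distributed. The first kernel of $G_k-\mathbb E[G_k\mid\mathcal A]$ is $\mathbf 1_{C_k\times\mathbb R}\sum_j\zeta_jg(\zeta_j)$. So (4.9) gives $\mathbb Es_k^2\ge c_v>0$.

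Chebyshev's inequality for the variables $\min\{s_k^2,1\}$ now provides $c>0$ such that
$$\mathbb P\Big(\sum_{k\in K_l}s_k^2<cn\Big)\lesssim\frac1n .$$
Outside this event, apply Theorem A.1 conditionally on $\mathcal A$ to the independent variables $G_k-\mathbb E[G_k\mid\mathcal A]$. For every $x$ we obtain
$$\mathbb P(|S-x|\le\Xi_l\mid\mathcal A)\lesssim\Xi_l+n^{-1-\tau/2}\sum_{k\in K_l}\mathbb E\big[|G_k|^{2+\tau}\mid\mathcal A\big].$$
Taking expectations gives $\sup_x\mathbb P(|S-x|\le\Xi_l)\lesssim d_n$ for $l=1,2$. Together with (6.3), this proves (6.1). ∎

## A Appendix

### A.1 Normal approximation for $m$-dependent fields

**Theorem A.1** (Chen and Shao [5, Theorem 2.6]). *Let $(\xi_j)_{j\in W}$ be a centered $m$-dependent field on a finite set $W\subset\mathbb Z^d$, with $\operatorname{Var}\sum_j\xi_j=1$. Then, for $0<\tau\le1$,*
$$\sup_x\Big|\mathbb P\Big(\sum_j\xi_j\le x\Big)-\Phi(x)\Big|\le75\,(10m+1)^{(1+\tau)d}\sum_j\mathbb E|\xi_j|^{2+\tau}.$$

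### A.2 Proof of Lemma 2.1

The covariance formula gives $\sum_k|\operatorname{Cov}(F,T_kF)|\le\|F\|_*^2$. Moreover,
$$\mathbb E|S_W(F)|^2=\sum_k\frac{|W\cap(W-k)|}n\operatorname{Cov}(F,T_kF). \tag{A.1}$$
This proves (a). For real $F$, (2.2) and (A.1) show that $\mathbb ES_W(F)^2\to\sigma^2$. Repeating the computation in (2.3) without absolute values gives
$$\sigma^2=\sum_{q\ge1}\frac1{q!}\int_{(C_0\times\mathbb R)\times\mathbb X^{q-1}}\Big(\sum_jT_jF_q\Big)^2d\mu^q .$$
The term $q=1$ is the stated lower bound.

Let $F^M$ be the conditional expectation of $F$ given $N$ on $[-M,M]^d\times\mathbb R$. By dominated convergence, $\|F-F^M\|_*\to0$. The field $(T_jF^M)$ is $m$-dependent for some $m=m(M)$. For such a centered field, the variance of a normalized sum is at most $(2m+1)^d$ times the variance of one term.

Truncating and recentering $F^M$, we can therefore approximate $S_W(F)$ in $L^2$, uniformly in $W$, by normalized sums of bounded stationary $m$-dependent fields. These sums are asymptotically normal by (A.1) and Theorem A.1, the case of zero limiting variance being trivial. Part (b) follows. ∎

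### A.3 Proof of Corollary 3.8

(a) The weight $\omega_1$ is bounded, and the Cauchy–Schwarz inequality gives $\check g/\psi\in L^1$. So $g$ is $1$-regular. The part of $B_n$ containing $\lambda$ is $O(\sqrt n\,b_n)$, and the other part tends to zero by dominated convergence.

(b) As in [20, Lemma 4.1], the identity $|(1/\psi)'|=|\lambda/\psi|$ and the Cauchy–Schwarz inequality give $1/|\psi(t)|\lesssim\langle t\rangle^{1/2-\varepsilon}$. Since $g\in H^{3/2-\varepsilon}$, the Cauchy–Schwarz inequality also gives $\int|\check g|\langle t\rangle^{1/2}|\psi|^{-1}dt<\infty$. Therefore $\int|\check g|\,|\psi|^{-2}dt<\infty$ and
$$B_n\lesssim\sqrt n\,b_n+\sqrt{b_n}\lesssim n^{-1/2}.$$
Now apply Theorem 3.7 with $\min\{\tau,1\}$ in place of $\tau$. ∎
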